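# Weak Detectability Is Undecidable for Marked Graphs: A Structural Classification of Ordinary Labeled Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeled Petri net is weakly detectable if, along some trajectory, the observations eventually determine the marking at every step. It is periodically weakly detectable if they do so at bounded intervals. We ask which structural restrictions make these properties verifiable, for ordinary nets with an acyclic unobservable subnet. Both properties are undecidable for live marked graphs with one unbounded place and a single fork or a single join. For nets without forks and joins both are decidable, but not in primitive recursive time. For disjoint circuits carrying one token each, both are EXPSPACE-complete. The same construction shows that language equivalence is undecidable for live labeled marked graphs in which every transition is observable. The nets in the lower bounds are not connected, and their alphabet is part of the input.

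## I. Introduction

Detectability asks whether the state of a partially observed discrete event system can be recovered from its output. Shu, Lin and Ying [1] introduced two strong notions, which concern all trajectories, and two weak notions, which concern some trajectory. For finite automata the strong notions can be checked in polynomial time [2], whereas the weak notions are PSPACE-complete [3], [4].

For bounded labeled Petri nets, all four notions can be checked on the observer of the basis reachability graph [5]. Lan, Tong, Seatzu and Guo [6] proposed tests for the strong notions that replace the observer by a verifier net. They explained why their method does not extend to the weak notions, and left open the search for a low-complexity algorithm for them.

Such an algorithm cannot exist for all nets. Masopust and Yin proved that weak detectability is undecidable for unbounded nets [7], and EXPSPACE-complete for automata that synchronize on unobservable events [8]. Both proofs use components that make choices and synchronize. They leave open the usual remedy of Petri net theory, which is to restrict the structure. The first candidates are marked graphs, which have no choices, and state machines, which have no synchronization. Their liveness and reachability problems have simple graph-theoretic solutions [9].

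In this paper we determine how far this remedy goes. An ordinary net can branch in four ways: by a choice or a merge at a place, and by a fork or a join at a transition. For both weak notions, and assuming an acyclic unobservable subnet, we prove the following.

| Class of ordinary labeled nets | Verification | Theorem |
|---|---|---|
| Live marked graphs with one fork, no join and one unbounded place | undecidable | IV.2 |
| Live marked graphs with one join, no fork and one unbounded place | undecidable | IV.2 |
| Nets without forks and joins | decidable | IV.7 |
| Disjoint circuits and paths | not primitive recursive | IV.8 |
| Disjoint circuits with one token each | EXPSPACE-complete | IV.8 |

This settles decidability for all sixteen classes obtained by forbidding some of the four constructs. The last row answers the question of [6] negatively even for live and safe nets that are both marked graphs and state machines. The components of these nets never interact. They only emit some of the same labels.

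We also prove that language equivalence and weak detectability are undecidable for live marked graphs without unobservable transitions, when several unbounded places are allowed (Theorems IV.3 and IV.4). Language equivalence was known to be undecidable for general nets [10], communication-free nets [11] and one-counter nets [12]; see also the survey [13]. All these classes permit choices. We know of no earlier undecidability result for the languages of marked graphs.

Three earlier ideas are used. Mayer and Stockmeyer [14] showed that interleaving can imitate intersection in regular expressions. We need a comparable effect without a union operator. Hofman, Mayr and Totzke [12] compared weighted runs by draining a counter at the end of a word. Our decision procedure ends with a well-quasi-ordering argument of the kind used by Jančar, Esparza and Moller [15].

Section II fixes the notation and the problems from which we reduce. Section III presents the construction and its two main properties. Section IV derives the classification, and Section V concludes.

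## II. Preliminaries and Background

### A. Petri Nets

A *labeled Petri net* (LPN) is a tuple $G=(N,M_0,E,\ell)$. Here $N=(P,T,Pre,Post)$ is a net, $M_0$ is the initial marking, and $\ell:T\to E\cup\{\varepsilon\}$ is the labeling. Transitions labeled $\varepsilon$ are *unobservable*. The *observation* of a firing sequence $\sigma$ is $\ell(\sigma)$, and its *effect* is the change of marking that it causes. The language $\mathcal L(G)$ is the set of observations of firing sequences from $M_0$. The set of markings reached with observation $w$ is $\mathcal C(w)$.

We identify a place $p$ with its unit vector and write $\|\cdot\|$ for the 1-norm. A net is *live* if every transition can eventually be enabled from every reachable marking. It is *safe* if no place ever holds two tokens.

All nets in this paper are *ordinary*, that is, all arcs have weight one. Every transition has at least one arc. We use the following terms.

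- A *choice* is a place with several output transitions, and a *merge* is a place with several input transitions.
- A *fork* is a transition with several output places, and a *join* is a transition with several input places.
- A *marked graph* is a net in which every place has exactly one input transition and one output transition.
- An *open state machine* is a net without forks and joins. It may have transitions without input or output places, so it may be unbounded.

Let $x=x_1\cdots x_n$ be a sequence of labels.

The net $\mathrm{loop}(x)$ is a circuit of $n$ places and $n$ transitions labeled $x_1,\dots,x_n$, with one token in front of the first transition. In this marking the loop is *at rest*. One traversal of the circuit is a *round*.

For $n\ge2$, the net $\mathrm{line}(x)$ is a path of $n$ transitions with these labels, separated by $n-1$ empty places. Its first transition is always enabled, so any number of tokens may travel along it.

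We write $G\parallel G'$ for the disjoint union of two LPNs. Equal labels do not synchronize. Thus $\mathcal L(G\parallel G')=\mathcal L(G)\otimes\mathcal L(G')$, where $\otimes$ denotes the shuffle of languages.

### B. Detectability

A *trajectory* is an infinite firing sequence from $M_0$ whose observation is infinite.

**Definition II.1.** An LPN is *weakly detectable* if there are a trajectory and an integer $K\ge1$ such that $|\mathcal C(w)|=1$ for every prefix $w$ of its observation with $|w|\ge K$.

It is *periodically weakly detectable* if there are a trajectory and an integer $K\ge1$ such that, among any $K$ consecutive prefixes $w$ of its observation, at least one satisfies $|\mathcal C(w)|=1$. ⋄

We call these the *two weak notions*. As in [6], the subnet induced by the unobservable transitions is assumed to be acyclic. Deadlock freeness is also assumed in [6]. The nets in our lower bounds satisfy it, and our algorithms do not need it.

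### C. Checkers

We put three known hard problems into a common form.

**Definition II.2.** A *checker* $A$ is an ordinary net whose initial marking is a set of places. Each transition has a label in $\Gamma\cup\{F\}$ and a *gain* in $\{-1,0,1\}$. Here $\Gamma$ is a nonempty alphabet and $F$ is an end marker.

For $v\in\Gamma^*$, let $g(v)$ be the set of total gains of the firing sequences labeled $vF$. The checker is *total* if $0\in g(v)$ for every $v$.

A checker also has a *type*, which is plain, fork or join. A word $v$ is a *refutation* if

- $g(v)$ is empty, for the plain type;
- every element of $g(v)$ is negative, for the fork type;
- every element of $g(v)$ is positive, for the join type. ⋄

**Lemma II.3.** Consider checkers that are either total or have a refutation. Deciding which alternative holds is

1. undecidable for safe checkers of fork type, and for safe checkers of join type;
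2. EXPSPACE-hard for safe checkers of plain type;
3. not primitive recursive for checkers of plain type.

*Proof.* 1) Given a finite automaton with transition weights in $\{-1,1\}$, it is undecidable whether every nonempty word has an accepting run of nonnegative weight. This is [16, Theorem 1], which goes back to [17]; see also [18].

Replace the initial states by a fresh accepting initial state that has copies of their outgoing transitions. View the automaton as a net with one token, and add an $F$-transition of gain 0 at each accepting state. Give every transition of gain 1 a parallel copy of gain 0. This does not change maximal gains, and every run of nonnegative gain can now be lowered to gain exactly 0. This proves the claim for the fork type. For the join type, negate all gains.

2) The following tiling problem is EXPSPACE-complete [19]. The input consists of relations $H,V\subseteq\Gamma^2$, a first tile, a last tile, and $m$ in unary. The question is whether there is a word $v_1\cdots v_n$, with $n$ a positive multiple of $2^m$, such that

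- $v_1$ and $v_n$ are the prescribed tiles;
- $(v_j,v_{j+1})\in H$ whenever $j<n$ and $2^m\nmid j$;
- $(v_j,v_{j+2^m})\in V$ whenever $j+2^m\le n$.

The checker guesses a violated condition, verifies the violation while reading the word, and enables $F$ only if it succeeds. It needs polynomially many control states and one counter modulo $2^m$. Represent each bit of the counter by two places. An increment is then one of $m+1$ transitions, according to the length of the carry, which also reveals an overflow. The net is safe and has polynomial size. All gains are 0.

3) Given a one-counter net with updates in $\{-1,0,1\}$ and initial counter value zero, deciding whether every word labels a run is not primitive recursive [20, Theorem 3 and its proof]. Add an $F$-transition at every control state, and let all gains be 0. ∎

## III. Analysis by Competing Loops

Independent components cannot influence each other. For a fixed observation, however, they compete for its letters, because each letter must be attributed to exactly one of them.

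**Example III.1.** Consider
$$\mathrm{loop}(a\,q^-\bar a)\parallel\mathrm{loop}(a\,q^+\bar a)\parallel\mathrm{loop}(q^+q^-)$$
and the observation $(a\,q^-q^+\bar a)^n$. In each of the $n$ factors, one of the first two loops makes a round, and the third loop must account for the remaining letter. Hence the first two loops alternate. The third behaves like a place that is filled by the first and emptied by the second. ⋄

This mechanism simulates a net on well-formed observations. There are two obstacles to using it in a reduction. Independent components also produce arbitrarily interleaved observations. Moreover, the loops that generate the input of the simulation can always account for their own output, so nothing seems to force the simulation to read it. The construction below removes both obstacles.

### A. Construction

Fix a checker $A$ and its type.

**Steps.** Let $Q$ consist of the places of $A$ and three new places $q_A,q_0,q_1$. A *step* $t$ has

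- an index $i_t\in\Gamma\cup\{S,F\}$;
- input and output sets ${}^\bullet t,\ t^\bullet\subseteq Q$;
- numbers $\delta_t\in\{0,1\}$ and $k_t\in\{0,1,2\}$.

There are three kinds of steps.

1. There are two *start steps*, with index $S$, no inputs, and $\delta_t=k_t=0$. One outputs $q_A$ and the initial marking of $A$. The other outputs $q_0$.
2. Each transition of $A$ with label $i$ and gain $\gamma$ gives a step with index $i$, $\delta_t=1$ and $k_t=1+\gamma$. The place $q_A$ is added to its inputs and outputs.
3. The *bypass steps* have $k_t=\delta_t$. For each index in $\Gamma\cup\{F\}$ there is a step $q_0\to q_1$ with $\delta_t=0$, and a step $q_1\to q_1$ for each value of $\delta_t$. For each index in $\Gamma$ there is a step $q_0\to q_0$ with $\delta_t=1$.

An *execution* is a sequence of steps that is firable from the empty marking and whose first step is its only start step. For $v=e_1\cdots e_n\in\Gamma^*$, consider executions $t_0\cdots t_{n+1}$ with indices $S,e_1,\dots,e_n,F$.

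**(E1)** If $A$ is total, then for every choice of $\delta_{t_1},\dots,\delta_{t_{n+1}}$ there is such an execution with $\sum k_{t_j}=\sum\delta_{t_j}$.

Indeed, use $A$ if all the chosen values are 1, and use the bypass otherwise.

**(E2)** If $\delta_{t_1}=\dots=\delta_{t_{n+1}}=1$, then $\sum k_{t_j}-(n+1)\in g(v)$.

Indeed, in this case the bypass cannot perform the last step.

**Blocks.** Let $c$ be a new index. The alphabet consists of

- *outer brackets* $a_i,\bar a_i$ for $i\in\Gamma\cup\{S,F,c\}$;
- *inner brackets* $u_i,\bar u_i$ for $i\in\Gamma\cup\{S,F\}$;
- letters $q^-,q^+$ for $q\in Q$, and a letter $b$;
- a letter $r$, unless the type is plain.

Put $r_{\rm in}=r$ for the join type and $r_{\rm out}=r$ for the fork type. In all other cases these two words are empty. With products taken in a fixed order, define

$$
\begin{aligned}
Y&=\Big(\prod_{q\in Q}q^-\Big)\Big(\prod_{q\in Q}q^+\Big)(\bar a_ca_c)^2\,b,\\
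W_e&=u_e\,Y\,\bar u_e\qquad(e\in\Gamma),\\
W_S&=u_S\,d\,Y\,\bar u_S,\qquad d=r_{\rm in}\,a_c\prod_{e\in\Gamma}a_e,\\
W_F&=u_F\,Y\,\bar u_F\,d',\qquad d'=\bar a_c\,r_{\rm out}\prod_{e\in\Gamma}(W_e\,\bar a_e).
\end{aligned}
$$

The *blocks* are $B_c=a_c\bar a_c$ and $B_i=a_iW_i\bar a_i$ for $i\ne c$. The *session* is the word $s=B_SB_F$.

**Driver.** The *driver* $D$ is the disjoint union of the loops $X_i=\mathrm{loop}(B_i)$ for $i\in\Gamma\cup\{c\}$. For the fork and join types it also has an initially empty place, the *buffer*, and a *buffer transition* labeled $r$.

- For the fork type, the $\bar a_c$-transition of $X_c$ puts a token into the buffer, and the buffer transition removes one.
- For the join type, the buffer transition puts a token into the buffer, and the $a_c$-transition of $X_c$ removes one.

The buffer transition has no other arc.

**Helpers.** For a step $t$, obtain $Y_t$ from $Y$ by deleting

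- the letters $q^-$ for $q\in{}^\bullet t$ and $q^+$ for $q\in t^\bullet$;
- $k_t$ of the two factors $\bar a_ca_c$;
- the letter $b$, unless $i_t=F$.

The *helpers* are the following words.

1. *Step words.* For a start step, $h_t=a_Su_SY_t\bar u_S\bar a_S$. For any other step, with $i=i_t$,
$$h_t=b\,(a_c\bar a_c)^{\delta_t}\,a_iu_iY_t\bar u_i\bar a_i.$$
2. *Place words* $q^+q^-$ for $q\in Q$.
3. *Body words* $W_e$ for $e\in\Gamma$, and $W_SW_F$.
4. *Exception words.* These are all words $x$ of length at most 9, over the outer brackets and $r$, with three properties:
   - (a) $a_S\bar a_Sa_F\bar a_F$ is a subsequence of $x$. For each $i$, the letters $a_i,\bar a_i$ are either both absent or occur once each, in this order.
   - (b) Only opening brackets $a_i$ precede $a_S$.
   - (c) The prefix of $x$ ending with $\bar a_F$ is not a concatenation of pairs $a_i\bar a_i$.

The driver and the helpers can be computed in polynomial time.

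**Definition III.2.** A *reading* of a word assigns each of its positions to an *actor*. The actors are the driver loops, the buffer transition, a session actor $X_s$, and any number of *instances* of helpers. We require that

- the positions assigned to the driver form a firing sequence of $D$;
- $X_s$ reads a possibly empty prefix of $s$;
- each instance reads a nonempty prefix of its helper.

An instance is *open* while it has started but not finished. A reading is *narrow* if no helper ever has more than two open instances. ⋄

The helpers try to account for a session without $X_s$. If blocks overlap during the session, an exception word does so. Otherwise a start step must be used. It leaves $d$ to the driver, which moves every driver loop one letter past its rest position. The displaced loops cannot begin their own blocks, so the step words have to read these blocks and thereby simulate $A$. At the end, $d'$ returns the loops to rest.

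### B. Properties of the Construction

**Lemma III.3 (Replacement).** If $A$ is total, every word $w\in\mathcal L(D)\otimes\{s\}$ has a reading that does not use $X_s$. If $A$ is also safe, the reading can be chosen narrow.

*Proof.* Fix a decomposition of $w$ into $s$ and a firing sequence of $D$. Readings restrict to prefixes. We may therefore extend $w$ so that all driver loops end at rest and the buffer ends empty. If there is a buffer, match the $j$th round of $X_c$ with the $j$th firing of the buffer transition.

In this proof the blocks of $w$ are the driver rounds and the two halves $B_S,B_F$ of the session. Each block spans the interval from its first position to its last. The *window* is the interval spanned by $s$.

**Case 1:** The buffer transition fires in the window, or two blocks that both meet the window have intersecting spans.

If the buffer transition fires in the window, select one such firing. For the join type, also select its matched round, which comes later.

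Otherwise, select the one or two driver rounds among the two intersecting blocks. Two such rounds belong to different loops. For the fork type, if a round of $X_c$ is selected, also select its matched firing of $r$, which comes later.

Removing the selected firings leaves a firing sequence of $D$. Let $x$ be the subsequence of $w$ formed by the first and last letters of $B_S$, of $B_F$ and of the selected rounds, together with the selected $r$, if any.

The word $x$ has length at most 9 and satisfies (a). Every selected round ends after $a_S$, and a selected $r$ occurs after $a_S$, so (b) holds. The prefix ending with $\bar a_F$ contains either $r$ or the opening brackets of two intersecting blocks, so (c) holds.

Assign $x$ to an instance of this exception word. The remaining letters of the session and of the selected rounds form body words, and we assign them to one instance each. This reading is narrow.

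**Case 2:** Neither situation occurs.

Then all driver loops are at rest at both ends of the window, and the window has the form
$$B_S\;B_c^{m_1}B_{e_1}\cdots B_c^{m_n}B_{e_n}\;B_c^{m_{n+1}}B_F,\qquad e_j\in\Gamma,\ m_j\ge0.$$
Put $e_0=S$ and $e_{n+1}=F$. By (E1), choose an execution with these indices such that $\delta_{t_j}=\min(m_j,1)$ for $j\ge1$ and $\sum k_{t_j}=\sum\delta_{t_j}$. Keep the original assignment outside the window. Inside it, assign the letters as follows.

- An instance of $h_{t_0}$ reads its word within $B_S$. The driver reads $d$.
- For $j\ge1$, an instance of $h_{t_j}$ reads the letter $b$ of $B_{e_{j-1}}$. If $m_j>0$, it then reads the first and last letters of $B_c^{m_j}$. It reads the rest of its word within $B_{e_j}$.
- The loop $X_c$ reads the middle part $(\bar a_ca_c)^{m_j-1}$ of each nonempty $B_c^{m_j}$. It also reads the factors $\bar a_ca_c$ omitted from each $Y_{t_j}$.
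- Each omitted $q^+$ starts an instance of $q^+q^-$, and each omitted $q^-$ finishes one. This is possible because the execution is firable.
- The driver reads $d'$.

In the window, each $X_e$ with $e\in\Gamma$ now makes one round. The number of rounds of $X_c$ is
$$1+\sum_{j\ge1}(m_j-\delta_{t_j})+\sum_{j\ge1}k_{t_j}=1+\sum_{j\ge1}m_j.$$

For the fork type, the extra token is removed by the $r$ in $d'$, after the last of these rounds. For the join type, the buffer held at least $\sum m_j$ tokens at the start of the window, and the $r$ in $d$ supplies one more before the first round. So the driver's firings are legal, and it leaves the window in the same marking as before.

At most two step instances are open at a time. If $A$ is safe, each place word has at most one open instance. ∎

The second property says that a refutation of $A$ yields an observation that can be explained in only one way.

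**Lemma III.4 (Rigidity).** Let $v=e_1\cdots e_n$ be a refutation of $A$, and let
$$w_v=r_{\rm in}^{\,n+1}\;B_S\;B_cB_{e_1}\cdots B_cB_{e_n}\;B_cB_F\;r_{\rm out}^{\,n+1}.$$
Then $w_v$ has exactly one reading. In it, $X_s$ reads $B_S$ and $B_F$, every other displayed block is a round of its driver loop, and the buffer transition reads the letters outside the blocks.

*Proof.* The stated assignment is a reading. Now consider any reading.

The *height* of a word is its number of opening brackets minus its number of closing brackets, counting both outer and inner ones. Every word that an actor can read has nonnegative height, and $w_v$ has height zero. Hence **every actor ends at height zero**.

By (b), every instance of an exception word must therefore read $a_S$. This letter occurs once in $w_v$, so there is at most one such instance.

We also use the following fact throughout. For $i\ne c$, an actor can read $\bar a_i$ or $\bar u_i$ only if it has read a corresponding opening bracket and has not yet closed it.

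**Case 1:** The letter $a_S$ is read by $X_s$ or by an exception instance.

In the first situation, $X_s$ reads $\bar a_S$ and hence all of $B_S$. In the second, only an instance of $W_SW_F$ can read $u_S$. That instance also reads $\bar u_S$ and hence all of $W_S$. Call the reader of $W_S$ the *owner*. The owner cannot move between $B_S$ and $B_F$.

We claim that the following holds at the start of each displayed block after $B_S$:

- all driver loops are at rest;
- no step or place instance has started, and no instance of any $W_e$ with $e\in\Gamma$ is open;
- the exception instance, if present, has read a concatenation of pairs $a_i\bar a_i$.

This holds just after $B_S$. In a block $B_c$, the letter $a_c$ can only be read by $X_c$ or by the exception instance. Only the same actor can then read $\bar a_c$.

In a block $B_e$ with $e\in\Gamma$, the letter $a_e$ is read by $X_e$ or by the exception instance, and the same actor reads $\bar a_e$. The letter $u_e$ is read by $X_e$ or by a new instance of $W_e$. That actor also reads $\bar u_e$, and so it reads all of $W_e$. This proves the claim.

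It follows that $a_F$ and $\bar a_F$ are read by the reader of $a_S$. If this is $X_s$, it reads all of $B_F$. There is then no exception instance, and the reading is the stated one.

Otherwise, the owner is an instance of $W_SW_F$. For every proper prefix $y$ of $W_F$, the word $W_Sy$ has positive height. The owner must therefore read all of $W_F$. So the exception instance reads $a_F$ and $\bar a_F$ consecutively, which together with the claim contradicts (c).

**Case 2:** The letter $a_S$ is read by an instance of $h_{t_0}$ for a start step $t_0$.

This instance reads $\bar a_S$, and hence its whole word, including $u_S$. So $X_s$, the exception words and $W_SW_F$ are never used. The word $Y_{t_0}$ begins with a letter $q^-$, and no $b$ precedes $d$. Hence only the driver can read $d$. Afterwards every driver loop is *displaced*: it has read exactly the first letter of its current round.

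We need one observation. Suppose that a step instance reads $Y_t$ inside a factor $Y$. Suppose also that at the start of this factor all driver loops are displaced and no other step or body instance is open. Then the readers of the remaining letters of the factor are forced.

- Each $q^-$ with $q\in{}^\bullet t$ finishes a place instance that was open before the factor.
- Each $q^+$ with $q\in t^\bullet$ starts a place instance.
- The $2k_t$ remaining brackets are read by $X_c$. It completes $k_t$ rounds and is displaced again.
- The final $b$, if it remains, starts a step instance.

We show by induction that the following holds after $B_S$ (for $j=0$) and after each $B_{e_j}$.

1. All driver loops are displaced, and no body instance has started.
2. Exactly one step instance $h$ is open, and it has read only $b$.
3. The finished step instances form an execution $t_0\cdots t_j$ with indices $S,e_1,\dots,e_j$ and $\delta_{t_1}=\dots=\delta_{t_j}=1$.
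4. The numbers of open place instances give the marking reached by this execution, and $X_c$ has completed $k_{t_1}+\dots+k_{t_j}$ rounds.

For $j=0$ this follows from the observation. Suppose that it holds for $j$, and let the next two blocks be $B_cB_i$.

Only $h$ can read the first letter $a_c$, and only $h$ can read the first letter $a_i$ of $B_i$. So $h$ is an instance of $h_t$ with $\delta_t=1$ and $i_t=i$, and it reads $a_c\bar a_ca_i$.

Suppose that $i\in\Gamma$. The last letter $\bar a_i$ is read by $h$ or by $X_i$. If $X_i$ reads it, then $X_i$ reads all of $W_i$, and $h$ is left waiting for $u_i$. The next letter of $w_v$ is $a_c$, and no actor can read it. Hence $h$ reads $\bar a_i$ and finishes its word within $B_i$. The observation gives statements 1–4 for $j+1$.

Suppose that $i=F$. Only $h$ can read $\bar a_F$, so it finishes its word. The observation extends the execution by a last step $t_{n+1}=t$, and no new step instance starts before $d'$. In $d'$, each $\bar a_e$ with $e\in\Gamma$ can only be read by $X_e$, which therefore reads the whole factor $W_e\bar a_e$. The first letter of $d'$ is read by $X_c$.

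Thus $X_c$ makes exactly $1+\sum k_{t_j}$ rounds. By (E2),
$$\gamma=\sum k_{t_j}-(n+1)\in g(v).$$
For the plain type this is already a contradiction. For the other types, the buffer transition reads all $n+2$ occurrences of $r$. The buffer therefore ends with $\gamma$ tokens for the fork type, and with $-\gamma$ tokens for the join type. Since $v$ is a refutation, this number is negative. So Case 2 is impossible. ∎

## IV. Verification of Detectability

### A. Marked Graphs

We now add unobservable transitions so that any use of a helper leaves the marking uncertain. For $x=x_1\cdots x_n$, define the label sequences
$$x^{\to}=(x_1,\varepsilon,\dots,x_n,\varepsilon),\qquad x^{\leftarrow}=(\varepsilon,x_1,\dots,\varepsilon,x_n).$$
Let $z$ and $\#$ be new letters. The LPN $G_A$ is the disjoint union of
$$D,\qquad\mathrm{loop}(s^{\leftarrow}\#),\qquad\mathrm{loop}(z),$$
and two copies of $\mathrm{loop}(h^{\to})$ for every helper $h$. The LPN $G'_A$ is defined in the same way, with one $\mathrm{line}(h^{\to})$ in place of the two loops.

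Both nets are live marked graphs with acyclic unobservable subnets. Let $M^*$ be the marking obtained from the initial one by moving the token of the session loop in front of $\#$.

**Proposition IV.1.** Let $G=G'_A$, or let $A$ be safe and $G=G_A$.

1. If $v$ is a refutation of $A$, then $\mathcal C(w_vz^j)=\{M^*\}$ for every $j\ge0$.
2. If $A$ is total, then $|\mathcal C(w)|\ge2$ for every $w\in\mathcal L(G)$.

*Proof.* 1) A firing sequence with observation $w_vz^j$ induces a reading of $w_v$. Each round of a helper loop, or each token of a helper line, is an instance. By Lemma III.4, no helper moves, the driver returns to its initial marking, and the session loop reads $s$. The resulting marking is $M^*$, which enables no unobservable transition. The reading in that lemma also shows that such a sequence exists.

2) Suppose that $|\mathcal C(w)|=1$, and take any firing sequence with observation $w$.

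Suppose that a helper token has moved. Then either its last move was unobservable, or its next move is unobservable and enabled. Deleting or adding that move changes the final marking but not the observation. So no sequence with observation $w$ uses a helper.

The same argument shows that the session token ends in front of $\#$, since every other place of its loop is adjacent to an unobservable transition. The session loop has therefore produced $(s\#)^js$ for some $j$.

Apply Lemma III.3 to the subsequence of $w$ formed by this last $s$ and all letters of the driver. Leave all other letters with their components. The resulting reading can be fired in $G$: lines accommodate any number of instances, and two loops per helper accommodate a narrow reading. It assigns an occurrence of $a_S$ to a helper, which is a contradiction. ∎

Thus $G$ has both weak properties if $A$ has a refutation, and it has neither if $A$ is total.

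**Theorem IV.2.** Weak detectability and periodically weak detectability are undecidable for live labeled marked graphs with an acyclic unobservable subnet in which all places but one are safe. This holds for nets with exactly one fork and no join. It also holds for nets with exactly one join and no fork.

*Proof.* Apply Proposition IV.1 to $G_A$, for the checkers of Lemma II.3(1). The net consists of disjoint one-token loops, the buffer and the buffer transition. Its only fork or join is the transition of $X_c$ adjacent to the buffer. ∎

One unbounded place is necessary, since both properties are decidable for bounded nets.

### B. Marked Graphs Without Unobservable Transitions

**Theorem IV.3.** Given two live labeled marked graphs $G_1,G_2$ without unobservable transitions, it is undecidable whether $\mathcal L(G_1)=\mathcal L(G_2)$, and whether $\mathcal L(G_1)\subseteq\mathcal L(G_2)$. This holds even if each net has one fork and no join, or each has one join and no fork.

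*Proof.* Take a checker from Lemma II.3(1). Let $H$ be the disjoint union of the nets $\mathrm{line}(h)$ over all helpers $h$. Put
$$G_2=D\parallel H,\qquad G_1=G_2\parallel\mathrm{loop}(s).$$
Clearly $\mathcal L(G_2)\subseteq\mathcal L(G_1)$. If $v$ is a refutation, then $w_v\in\mathcal L(G_1)\setminus\mathcal L(G_2)$ by Lemma III.4.

Suppose that $A$ is total. Lemma III.3 gives $\mathcal L(D)\otimes\{s\}\subseteq\mathcal L(D)\otimes\mathcal L(H)$. Tokens on lines move independently, so $\mathcal L(H)\otimes\mathcal L(H)=\mathcal L(H)$. Hence
$$\mathcal L(G_2)\otimes\{s\}\subseteq\mathcal L(G_2).\tag{1}$$
By induction, $\mathcal L(G_2)\otimes\{s^j\}\subseteq\mathcal L(G_2)$ for every $j$. Every word of $\mathcal L(G_1)$ is a prefix of a word in one of these shuffles, and $\mathcal L(G_2)$ is prefix closed. So the two languages are equal. ∎

For the fork type, adding a marked self-loop place to each transition without inputs gives every transition exactly one input place. Hirshfeld's theorem on communication-free nets [11] therefore remains true for such nets that are also marked graphs.

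**Theorem IV.4.** Weak detectability is undecidable for live labeled marked graphs with one fork, no join and no unobservable transition.

*Proof.* Take a checker of fork type from Lemma II.3(1), and let
$$G=D\parallel H\parallel H\parallel\mathrm{loop}(zs\#)\parallel\mathrm{loop}(z).$$

Let $v$ be a refutation. By Lemma III.4, the observation $zw_v$ forces the session loop to read $zs$ and determines the marking. Further letters $z$ can then only come from $\mathrm{loop}(z)$. So $G$ is weakly detectable.

Now let $A$ be total. Suppose that a firing sequence leaves the session loop away from rest. Its current round has produced $zs'$ for a prefix $s'$ of $s$. Assign this $z$ to $\mathrm{loop}(z)$. By (1) and prefix closure, the driver and the lines can produce $s'$ along with their own letters. This gives the same observation with the session loop at rest. Hence the session loop is at rest whenever the marking is determined.

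Every trajectory fires first transitions of loops or lines infinitely often. When the session loop is at rest, each enabled first transition has an enabled rival with the same label and a different effect:

- the two $z$-transitions are rivals;
- the first transitions of the two copies of a line are rivals;
- the first transition of $X_i$ has a rival on the line of the exception word $a_ia_S\bar a_i\bar a_Sa_F\bar a_F$.

So the marking cannot be determined both just before and just after such a firing. Thus $G$ is not weakly detectable. ∎

### C. Open State Machines

We next show that a fork or a join is necessary for undecidability. Without them, tokens move independently, and most of them can be removed from a witness.

We allow the value $\omega$ in markings, meaning an unlimited supply of tokens. Let $\Delta(M,w)$ be the set of effects of the sequences that are firable at $M$ and have observation $w$. Call $w$ *certain at $M$* if $|\Delta(M,w)|=1$. Note that $\mathcal C(w)=M_0+\Delta(M_0,w)$. By acyclicity, every unobservable transition has a nonzero effect.

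**Lemma IV.5.** Let $\sigma$ be a shuffle of sequences $\sigma_1$ and $\sigma_2$ that are firable at $M_1$ and $M_2$, respectively. If $\ell(\sigma)$ is certain at $M_1+M_2$, then $\ell(\sigma_1)$ is certain at $M_1$.

*Proof.* Suppose that $\sigma_1'$ is firable at $M_1$ and has the same observation as $\sigma_1$ but a different effect. Shuffle it with $\sigma_2$, placing the observable firings as in $\sigma$. The result is firable at $M_1+M_2$, has observation $\ell(\sigma)$, and has a different effect from $\sigma$. ∎

**Lemma IV.6.** Let an open state machine with an acyclic unobservable subnet, a marking $M$ with at most one value $\omega$, and a vector $\eta\in\mathbb Z^P$ be given. One can decide whether some nonempty word $w$ satisfies $\Delta(M,w)=\{\eta\}$, and find such a word if it exists.

*Proof.* Call such a word a *solution*. Let $p$ be the place with value $\omega$, if there is one, and let $m$ be the number of tokens outside $p$. An *entry* is a transition whose input place is absent or is $p$. An *exit* is a transition whose output place is absent or is $p$.

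Entries are always enabled. If one of them is unobservable, no word is certain. So assume that all entries are observable.

Let $w$ be a shortest solution, and let $\sigma$ be *any* sequence firable at $M$ with observation $w$. We bound the number of entries in $\sigma$.

Follow the tokens while they are outside $p$. This splits $\sigma$ into at most $m$ paths of initial tokens, and paths that begin with an entry. A path of the second kind is *complete* if it ends with an exit. Each incomplete path leaves a token outside $p$, so there are at most $m+\|\eta\|$ incomplete paths.

A complete path has a nonempty observation and has effect $0$ or $\pm p$. It is firable at $\omega\cdot p$, or at the zero marking if $p$ does not exist.

Suppose that there are at least three complete paths. If one has effect zero, or two have opposite effects, delete that path or that pair. By Lemma IV.5 the result gives a shorter solution. Hence all complete paths have the same nonzero effect. Each of the at most $2m+\|\eta\|$ other paths changes $p$ by at most one. So there are at most $2m+2\|\eta\|$ complete paths.

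In all cases, the number of entries in $\sigma$ is at most
$$k=3m+3\|\eta\|+2.$$

Let $R$ be the set of nonempty words $y$ for which the sequences with observation $y$ and at most $k$ entries have the effect set $\{\eta\}$. Sequences with at most $k$ entries have only finitely many effects. A subset construction therefore gives a deterministic finite automaton for $R$.

Let $L$ be the set of observations of sequences with more than $k$ entries. Every word of $R\setminus L$ is a solution, and every shortest solution lies in $R\setminus L$. It remains to search this set.

For a word $y$, let $U(y)$ be the set of vectors
$$(\text{marking outside }p,\ \text{number of entries fired})$$
reached with observation $y$. It is finite and computable, since entries are observable. Write $U\sqsubseteq U'$ if each vector of $U$ is componentwise at most some vector of $U'$. By the lemmas of Dickson and Higman, this is a well-quasi-order on finite sets.

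Suppose that $y_1$ is a proper prefix of $y_2$, that both reach the same state of the automaton for $R$, and that $U(y_1)\sqsubseteq U(y_2)$. By monotonicity, $y_2y\in R\setminus L$ implies $y_1y\in R\setminus L$. So a shortest word of $R\setminus L$ has no such pair of prefixes. By König's lemma, the words without such a pair form a finite tree, which can be searched exhaustively. ∎

**Theorem IV.7.** Weak detectability and periodically weak detectability are decidable for open state machines with an acyclic unobservable subnet.

*Proof.* Let $\mathcal M$ be the finite set of markings with at most $\|M_0\|+1$ tokens. Call a marking $M$ *identifiable* if $\mathcal C(w)=\{M\}$ for some nonempty $w$. This is decidable by Lemma IV.6.

A *certificate* consists of a marking $M\in\mathcal M$ and a nonempty word $y$ satisfying one of two conditions:

- (A) $M$ is identifiable and $\Delta(M,y)=\{0\}$;
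- (B) for some place $p$, the marking $M+|y|\cdot p$ is identifiable and $\Delta(M+\omega\cdot p,\,y)=\{p\}$.

A certificate is *strict* if every prefix of $y$ is certain at $M$ in case (A), or at $M+\omega\cdot p$ in case (B).

*Certificates are sufficient.* Follow an observation that identifies the stated marking by $y^\omega$. In case (A), the marking is known to be $M$ after each copy of $y$.

In case (B), all output transitions of $p$ are observable. A sequence whose observation is a prefix of $y$ therefore takes at most $|y|$ tokens from $p$. So for $j\ge|y|$, the same such sequences are firable at $M+j\cdot p$ and at $M+\omega\cdot p$. Again the marking is determined after each copy of $y$.

Thus a certificate gives periodically weak detectability, and a strict certificate gives weak detectability.

*Certificates are necessary.* Take a trajectory that witnesses one of the two properties with constant $K$. Call an instant *good* if the observation up to that instant is certain at $M_0$. Since good instants exist, every transition without an input place is observable.

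Attribute each firing to an individual token, which is either initial or created by such a transition. By Lemma IV.5 with $M_2=0$, deleting all firings of some created tokens keeps good instants good. If the observation stays infinite, the new trajectory witnesses the same property with the same $K$.

If some token moves infinitely often, delete all created tokens other than that one. The observation stays infinite by acyclicity, and all markings now lie in $\mathcal M$.

Otherwise, infinitely many tokens are created. Each of them eventually leaves the net or stays forever in some place. Choose infinitely many with the same fate, so sparsely that

- a good instant separates the last move of the initial tokens from the creation of the first chosen token;
- a good instant separates the last move of each chosen token from the creation of the next.

Delete all other created tokens. If the chosen tokens leave the net, all markings again lie in $\mathcal M$.

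Suppose that all markings lie in $\mathcal M$. Then two good instants with different observation lengths, both at least $K$, have the same marking. This gives a certificate (A). For weak detectability, it can be chosen strict and with $|y|\le|\mathcal M|$.

In the remaining case, all chosen tokens stay in one place $p$. The markings at the separating instants are $M+j\cdot p$ for $j\ge0$, with $M\in\mathcal M$. In particular,
$$M+j\cdot p\ \text{ is identifiable for every }j\ge1.\tag{2}$$
The observation $y_j$ between consecutive separating instants satisfies $\Delta(M+j\cdot p,\,y_j)=\{p\}$.

Only one token moves in such a stretch, so at most $|P|+1$ markings occur in it. Whenever two certain prefixes of $y_j$ lead to the same marking, cut out the part between them. This preserves the equation above and the bound on the gaps between certain prefixes. Afterwards $|y_j|\le K|P|$. For weak detectability and large $j$, all prefixes are certain and $|y_j|\le|P|\le|\mathcal M|$.

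Some word $y$ now equals $y_j$ for infinitely many $j$. For every word $y'$, the set $\Delta(M+\omega\cdot p,\,y')$ is the increasing union of the sets $\Delta(M+j\cdot p,\,y')$. Together with (2), this gives a certificate (B), which is strict in the case of weak detectability.

*The algorithms.* For weak detectability, test the finitely many candidates for a strict certificate with $|y|\le|\mathcal M|$.

For periodically weak detectability, consider each $M\in\mathcal M$ and, for (B), each place $p$. Use Lemma IV.6 to find a word $y$ with the required set $\Delta$, if there is one. Then test the identifiability condition. If the net has the property, some choice of $M$ and $p$ passes this test whichever $y$ is found. In case (B) this follows from (2). ∎

### D. Computational Complexity Analysis

**Theorem IV.8.** For LPNs with an acyclic unobservable subnet, verifying either weak notion is

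1. EXPSPACE-complete for disjoint unions of loops;
2. decidable but not primitive recursive for disjoint unions of loops and lines.

*Proof.* For a checker of plain type, $G_A$ is a disjoint union of loops, and $G'_A$ is a disjoint union of loops and lines. Both are computed in polynomial time. The lower bounds follow from Proposition IV.1 and parts 2 and 3 of Lemma II.3. Decidability in part 2 follows from Theorem IV.7.

For the upper bound in part 1 we use the standard search of the observer [1], [8]. The net is safe, so each set $\mathcal C(w)$ can be stored and updated in exponential space. Guess a path to a singleton and a nonempty cycle back to it. For weak detectability, also require all sets on the cycle to be singletons. Savitch's theorem removes the nondeterminism. ∎

By the space hierarchy theorem, no method can verify either weak notion in polynomial space, even for disjoint loops. This is consistent with the PSPACE bound of [8] for modules whose unobservable events are private. In that setting a shared event is executed by all its modules together. Here the observer does not know which loop produced a letter.

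**Corollary IV.9.** Consider the ordinary LPNs with an acyclic unobservable subnet in which a given subset of the constructs choice, merge, fork and join is forbidden. Each weak notion is decidable on this class if and only if both forks and joins are forbidden. When it is decidable, it is not primitive recursive.

*Proof.* Combine Theorems IV.2, IV.7 and IV.8(2). ∎

An LPN is *current-state opaque* with respect to a single secret marking $M$ if no observation $w$ has $\mathcal C(w)=\{M\}$.

**Corollary IV.10.** Theorems IV.2, IV.7 and IV.8 and Corollary IV.9 also hold for current-state opacity with respect to a single secret marking.

*Proof.* For the lower bounds, take the secret $M^*$ in Proposition IV.1. The upper bounds follow from the search of the observer and from Lemma IV.6, with the empty observation checked separately. ∎

## V. Conclusion

Among the classes of ordinary nets defined by forbidding choices, merges, forks or joins, and with acyclic unobservable subnets, the weak notions of detectability are decidable exactly when forks and joins are both absent. One buffer attached to one of several independent loops makes them undecidable, and the loops alone make them EXPSPACE-complete. The hardness comes from labels shared between concurrent components. The same mechanism makes language equivalence of labeled marked graphs undecidable.

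Our lower bounds use disconnected nets and alphabets that grow with the instance. We have not determined the complexity for strongly connected marked graphs or for a fixed alphabet. The decidability of language equivalence for open state machines is also left open here.
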